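# Sharp bounds of Gaussian type for minimax signal detection at a fixed noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study signal detection in a Gaussian sequence model, over an ellipsoid from which a ball is removed. Under a negligibility condition, the minimax error probabilities are known to equal Gaussian expressions plus a vanishing remainder. We ask whether this remainder has a sign, and show that it does. For every ellipsoid, operator and noise level, the Gaussian expression is a lower bound on the minimax total error. The asymptotic separation radius is likewise a lower bound on the non-asymptotic one whenever the required power is at least $1/2$, and this threshold cannot be lowered. The proof yields a refined radius, computed from a convex program. For all levels at most $0.1$ and powers at least $1/2$, the minimax separation radius lies between $1$ and $C_\star\approx1.264$ times this radius. Both constants are optimal.

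**AMS subject classifications:** 62G10, 62C20, 60E15.

**Keywords and phrases:** Ehrhard's inequality, Gaussian sequence models, inverse problems, minimax signal detection.

## 1 Introduction

Let the observations come from the Gaussian sequence model (GSM)
$$Y_j=b_j\theta_j+\varepsilon\xi_j,\qquad j\in\mathbb N.\tag{1.1}$$
Here $\theta\in l^2(\mathbb N)$ is unknown, the $\xi_j$ are independent standard Gaussian variables, and the noise level $\varepsilon>0$ and the bounded positive sequence $b$ are known. The choice $b_j=1$ gives the direct problem, while $b_j\to0$ corresponds to an ill-posed inverse problem. We test $\theta=0$ against the points of an ellipsoid whose norm is at least $r$.

Two kinds of results are available. The asymptotic theory [7, 10, 11, 12] gives exact constants as $\varepsilon\to0$, provided that each coordinate of an extremal sequence is negligible. The non-asymptotic theory [2, 16, 21] applies at each $\varepsilon$, but its lower and upper bounds differ by constant factors. The same is true of recent work. Kim [14] finds the order of the radius over Sobolev ellipsoids as a function of both error probabilities, and Abdalla, Paouris and Vershynin [1] treat general sets of directions up to absolute constants.

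Marteau and Sapatinas [17] compare the two theories and show that their orders agree. Two radii appear in their paper: the minimax separation radius $\tilde r_\varepsilon$ for error probabilities $\alpha$ and $\beta$, and the radius $\bar r^\star_\varepsilon$ at which the Gaussian approximation predicts these errors. We ask whether one of these radii always dominates the other. We have not found this question in the literature. Our answer is the chain
$$\bar r_\varepsilon^\star\ \le\ r^\circ_\varepsilon\ \le\ \tilde r_\varepsilon\ \le\ C_\star\, r^\circ_\varepsilon,\qquad C_\star\approx1.264,\tag{1.2}$$
where $r_\varepsilon^\circ$ is obtained by replacing $x^2/2$ with $\ln\cosh x$ in Ingster's extremal problem. The lower bounds hold for $\beta\le1/2$, and the upper bound holds if also $\alpha\le0.1$. No growth or negligibility condition is required, and $\varepsilon$ is arbitrary. One may view (1.2) as a counterpart, for testing, of the factor $1.25$ between the linear and the unrestricted minimax risks in estimation [5].

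Section 2 defines the three radii. Section 3 contains the two comparison inequalities behind (1.2). Section 4 states the main theorems, proves that their constants are optimal and gives examples. Section 5 concludes.

We write $Z$ for a standard Gaussian variable independent of $\xi$, with distribution function $\Phi$, density $\phi$ and quantiles $t_p=\Phi^{-1}(p)$. The density of $\mathcal N(0,w)$ is $p_w$. We set
$$\kappa(x)=\ln\cosh x,\qquad \psi(q)=\frac q{1-q}+\ln(1-q)=\sum_{k\ge2}\frac{k-1}{k}\,q^k\quad(0\le q<1).$$

## 2 Minimax signal detection

Let $a$ be a positive non-decreasing sequence tending to infinity. Given observations from the GSM (1.1), we test
$$H_0:\theta=0\quad\text{versus}\quad H_1:\theta\in\Theta_a(r)=\Big\{\theta:\ \sum_ja_j^2\theta_j^2\le1,\ \|\theta\|\ge r\Big\}.$$
Tests may be randomized. The first kind and maximal second kind error probabilities of a test $\Psi$ are
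$$\boldsymbol\alpha_\varepsilon(\Psi)=\mathbb E_0\Psi,\qquad \boldsymbol\beta_\varepsilon(r,\Psi)=\sup_{\theta\in\Theta_a(r)}\mathbb E_\theta(1-\Psi).$$
The latter is zero when $\Theta_a(r)$ is empty, that is, when $r>1/a_1$. Throughout, $\alpha,\beta\in\,]0,1[$ satisfy $\alpha+\beta<1$, and
$$d=t_{1-\alpha}-t_\beta>0.$$

### 2.1 The non-asymptotic approach

**Definition 2.1.** The minimax second kind error probability, the minimax total error and the minimax separation radius are
$$\boldsymbol\beta_{\varepsilon,\alpha}(r)=\inf_{\boldsymbol\alpha_\varepsilon(\Psi)\le\alpha}\boldsymbol\beta_\varepsilon(r,\Psi),\qquad \boldsymbol\zeta_\varepsilon(r)=\inf_\Psi\big[\boldsymbol\alpha_\varepsilon(\Psi)+\boldsymbol\beta_\varepsilon(r,\Psi)\big],$$
$$\tilde r_\varepsilon=\inf\{r>0:\ \boldsymbol\alpha_\varepsilon(\Psi)\le\alpha\text{ and }\boldsymbol\beta_\varepsilon(r,\Psi)\le\beta\text{ for some }\Psi\}.$$

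### 2.2 The asymptotic approach

Put $X_j=Y_j/\varepsilon$, $\mu_j=b_j\theta_j/\varepsilon$ and $m_j=\mu_j^2$. Let $\mathcal M(r)$ be the image of $\Theta_a(r)$ under $\theta\mapsto m$. It is a compact convex subset of $l^1(\mathbb N)$, and
$$\mathcal M(\gamma r)\subset\gamma^2\mathcal M(r)\qquad\text{for all }\gamma\ge1.\tag{2.1}$$
Ingster's extremal problem and the associated filters are
$$u_\varepsilon^2(r)=\min_{m\in\mathcal M(r)}\frac12\sum_jm_j^2,\qquad \omega_{j,r}=\frac{\bar m_j}{2u_\varepsilon(r)},\qquad\omega_{0,r}=\sup_j\omega_{j,r},$$
where $\bar m$ is the minimizer. If $u_\varepsilon(r)$ stays bounded and $\omega_{0,r}\to0$ as $\varepsilon\to0$, then (see [11, 12])
$$\boldsymbol\beta_{\varepsilon,\alpha}(r)=\Phi(t_{1-\alpha}-u_\varepsilon(r))+o(1),\qquad\boldsymbol\zeta_\varepsilon(r)=2\Phi(-u_\varepsilon(r)/2)+o(1).\tag{2.2}$$

### 2.3 Motivation for a third radius

Both approaches obtain lower bounds from the *sign prior* $\pi$, which attaches independent symmetric signs to the coordinates of a fixed signal. Its likelihood ratio satisfies
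$$L_\pi=\prod_je^{-m_j/2}\cosh(\mu_jX_j),\qquad\ln\mathbb E_0L_\pi^2=\sum_j\kappa(m_j).$$
Both then use $\kappa(x)\le x^2/2$. Our argument works with $\kappa$ itself, which suggests the following definition.

**Definition 2.2.** With the convention $\min\emptyset=+\infty$, let
$$v_\varepsilon^2(r)=\min_{m\in\mathcal M(r)}\sum_j\kappa(m_j),$$
$$\bar r_\varepsilon^\star=\inf\{r>0:u_\varepsilon(r)\ge d\},\qquad r_\varepsilon^\circ=\inf\{r>0:v_\varepsilon(r)\ge d\}.$$

Since $v_\varepsilon\le u_\varepsilon$, we have $\bar r^\star_\varepsilon\le r_\varepsilon^\circ$. The functions $u_\varepsilon^2$ and $v_\varepsilon^2$ are non-decreasing and convex in $r^2$, and they tend to $0$ with $r$. In particular, $u_\varepsilon(\bar r_\varepsilon^\star)=d$ whenever $\bar r^\star_\varepsilon<1/a_1$.

## 3 Control of the lower and upper bounds

### 3.1 Convex functions of Gaussian vectors

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$. Ehrhard's inequality [6] states that, for convex sets $A,B$ of positive measure and $\lambda\in\,]0,1[$,
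$$\Phi^{-1}\big(\gamma_n(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\gamma_n(A))+(1-\lambda)\Phi^{-1}(\gamma_n(B)).$$
We use it as Kwapień [15] and Paouris and Valettas [18] do. Part (i) of the next lemma is well known, and part (ii) is a direct consequence.

**Lemma 3.1.** *Let $F:\mathbb R^n\to\mathbb R$ be convex, and let $V=F(\xi_1,\dots,\xi_n)$ be integrable.*

(i) *There is a convex non-decreasing $h:\mathbb R\to\mathbb R$ such that $V$ has the law of $h(Z)$.*

(ii) *If $V$ has a positive $C^1$ density $\rho$ on $\mathbb R$, then $\rho'(y)\le0$ for all $y\ge\mathbb EV$.*

**Proof.** Let $h(z)$ be the lower $\Phi(z)$-quantile of $V$. Then $h$ is non-decreasing and $h(Z)$ has the law of $V$. Take $A=\{F\le h(z_0)\}$ and $B=\{F\le h(z_1)\}$. On $\lambda A+(1-\lambda)B$ we have $F\le\lambda h(z_0)+(1-\lambda)h(z_1)$. By Ehrhard's inequality, this set has measure at least $\Phi(\lambda z_0+(1-\lambda)z_1)$. Hence $h$ is convex.

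In case (ii), $z(y)=\Phi^{-1}(\mathbb P(V\le y))$ is the inverse of $h$, so it is concave. Jensen's inequality gives $h(0)\le\mathbb EV$. For $y\ge\mathbb EV$ we thus have $z(y)\ge0$, and $\rho'=\phi(z)\,(z''-z\,z'^2)\le0$. $\square$

### 3.2 Control of the lower bounds

The next proposition compares the likelihood ratio of a sign prior with a log-normal variable of the same second moment.

**Proposition 3.1.** *Let $\pi$ be the sign prior built on $\mu\in l^2(\mathbb N)$, and let $v>0$ satisfy $v^2\ge\sum_j\kappa(\mu_j^2)$. Then*
$$\mathbb E_0(L_\pi-e^f)_+\le\mathbb E\big(e^{vZ-v^2/2}-e^f\big)_+\qquad\text{for all }f\le v^2/2.\tag{3.1}$$

We shrink the coordinates of the signal, and keep the second moment fixed by adding a log-normal factor. At every stage, some coordinate can be shrunk so that the expectation on the left of (3.1) increases. To find it, we locate the mode of a density. Modes play a similar part in the extremal problems for weighted chi-square variables studied in [3, 20].

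**Proof of Proposition 3.1.** The partial products of $L_\pi$ converge in $L^1(\mathbb P_0)$, and the right-hand side of (3.1) is continuous in $v$. We may therefore assume that $\mu\in\mathbb R^n$ and $v^2>\sum_j\kappa(\mu_j^2)$.

For $m$ in the box $\mathcal B=\prod_{j\le n}[0,\mu_j^2]$, put
$$w=v^2-\sum_j\kappa(m_j),\qquad S=\sum_j\Big(\kappa(\sqrt{m_j}\,\xi_j)-\frac{m_j}2\Big).$$
The quantity $w$ is bounded away from zero on $\mathcal B$. Define
$$B(x,w)=\mathbb E\big(e^{x+\sqrt wZ-w/2}-e^f\big)_+,\qquad H(m)=\mathbb EB(S,w).$$
Then $H(0)$ is the right-hand side of (3.1). By Jensen's inequality, $H(\mu_1^2,\dots,\mu_n^2)$ is at least the left-hand side. The continuous function $H$ attains its maximum on $\mathcal B$. It is thus enough to show that, at each $m\ne0$, there is an index $j$ with $m_j>0$ and $\partial H/\partial m_j<0$. Fix such a point $m$.

**Computation of the derivatives.** Put $y=f-w/2$. Direct calculation gives
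$$B_x=e^x\Phi\Big(\frac{x-y}{\sqrt w}\Big),\qquad B_{xx}-B_x=2B_w=e^xp_w(y-x).$$
These functions and $B$ are bounded by a multiple of $e^x$, which justifies differentiation under the expectation.

We use $\frac{d}{ds}\mathbb Eg(\sqrt s\,Z)=\frac12\mathbb Eg''(\sqrt s\,Z)$, together with $\kappa'=\tanh$ and $\kappa''=1-\tanh^2$. With $w$ held fixed, the derivative of $H$ in $m_j>0$ is
$$\tfrac12\,\mathbb E\big[(B_{xx}-B_x)(S,w)\tanh^2(\sqrt{m_j}\,\xi_j)\big].$$
Moreover, $\partial w/\partial m_j=-\tanh m_j$. Let $\rho(y)=\mathbb E[e^Sp_w(y-S)]$, and let $Q$ be the probability with density $e^Sp_w(y-S)/\rho(y)$ with respect to the law of $\xi$. We obtain
$$\frac{\partial H}{\partial m_j}=\frac{\rho(y)}2\Big(\mathbb E_Q\tanh^2(\sqrt{m_j}\,\xi_j)-\tanh m_j\Big).\tag{3.2}$$

**Control of the mean under the alternative.** Under the probability with density $e^S$, the variables $\sqrt{m_j}\,\xi_j$ are independent, with laws $\frac12\mathcal N(m_j,m_j)+\frac12\mathcal N(-m_j,m_j)$. As $\kappa$ is even, $S$ then has the law of
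$$S'=\sum_j\Big(\kappa(m_j+\sqrt{m_j}\,\xi_j)-\frac{m_j}2\Big).$$
We claim that
$$\mathbb ES'\le y_0:=\frac12\sum_j\kappa(m_j).\tag{3.3}$$
This also follows from [4, Theorem 1], but a direct proof is short. Let $U\sim\mathcal N(s,s)$ and $k(s)=\mathbb E\kappa(U)-s/2$. Then
$$k'(s)=\mathbb E\big[\tanh U-\tfrac12\tanh^2U\big].$$
The density of $U$ is $e^{x-s/2}p_s(x)$, and the function $e^x(\tanh x-\tanh^2x)=\tanh x/\cosh x$ is odd. Hence $\mathbb E\tanh^2U=\mathbb E\tanh U$. Also,
$$\tanh(s+x)+\tanh(s-x)=\frac{2\sinh2s}{\cosh2s+\cosh2x}\le2\tanh s.$$
It follows that $k'(s)=\frac12\mathbb E\tanh U\le\frac12\kappa'(s)$. Since $k(0)=0$, this proves (3.3).

**Control of the mean under $Q$.** For any real $x$, let
$$M(x)=\frac{\mathbb E[S'p_w(x-S')]}{\mathbb E[p_w(x-S')]}=x+w\,\frac{\rho'(x)}{\rho(x)}.$$
The second equality is Tweedie's formula, and $\mathbb E_QS=M(y)$. The function $M$ is non-decreasing, since $wM'$ is a variance.

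Now $\rho$ is the density of $S'+\sqrt wZ$, which is a convex function of $(\xi_1,\dots,\xi_n,Z)$. By (3.3) and Lemma 3.1(ii), $\rho'(y_0)\le0$. The assumption $f\le v^2/2$ says exactly that $y\le y_0$. Therefore
$$\mathbb E_QS=M(y)\le M(y_0)\le y_0.\tag{3.4}$$

**Completing the proof.** Coordinates with $m_j=0$ contribute to neither $S$ nor $y_0$. By (3.4), there is thus an index $j$ with $m_j>0$ and
$$2\,\mathbb E_Q\,\kappa(\sqrt{m_j}\,\xi_j)\le m_j+\kappa(m_j).$$
We have $\tanh^2=1-e^{-2\kappa}$, and $\xi_j$ has a density under $Q$. The strict form of Jensen's inequality gives
$$\mathbb E_Q\tanh^2(\sqrt{m_j}\,\xi_j)<1-\frac{e^{-m_j}}{\cosh m_j}=\tanh m_j.$$
By (3.2), $\partial H/\partial m_j<0$. $\square$

**Remark 3.1.** For arbitrary priors, (3.1) does not follow from $\mathbb E_0L_\pi^2\le e^{v^2}$, even at $f=0$. In dimension one, take the prior $(1-p)\delta_c+p\delta_{-N}$ and put $v^2=\ln\mathbb E_0L_\pi^2$. The two sides of (3.1) agree at $p=0$. As $N\to\infty$, their derivatives at $p=0$ tend to $-\Phi(c/2)$ and $-\phi(c/2)/c$, respectively. For $c=1/2$, the first is the larger.

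### 3.3 Control of the upper bounds

We work under the condition
$$d^2\ge2\ln\frac{1-\alpha}\beta.\tag{3.5}$$
Write $\tau=t_{1-\alpha}$, and consider the convex function
$$G(\sigma)=\ln\mathbb E\big[e^{\sigma Z}\mathbf 1_{\{Z\le\tau\}}\big]=\frac{\sigma^2}2+\ln\Phi(\tau-\sigma).$$
Condition (3.5) means that $G(d)\ge G(0)$. It holds whenever $\alpha\le0.1$ and $\beta\le1/2$, because then $d\ge\tau>1.28$ and $G(\tau)=\tau^2/2-\ln2>0>G(0)$.

**Proposition 3.2.** *Assume (3.5). Let $\pi$ be a finitely supported prior such that $-\mathbb E_0\ln L_\pi\ge d^2/2$. Then some $\alpha$-level test satisfies $\mathbb E_\pi(1-\Psi)\le\beta$.*

**Proof.** Under $\mathbb P_0$, the variable $\ln L_\pi$ is a convex Lipschitz function of a finite-dimensional standard Gaussian vector. Let $h$ be given by Lemma 3.1(i). The Neyman–Pearson test has second kind error probability
$$\beta'=\mathbb E\big[e^{h(Z)}\mathbf 1_{\{Z\le\tau\}}\big].$$
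Since $h$ is non-decreasing, the intermediate value theorem gives $\sigma\ge0$ such that $\ell(z)=h(\tau)+\sigma(z-\tau)$ satisfies
$$\mathbb E\big[(e^{h(Z)}-e^{\ell(Z)})\mathbf 1_{\{Z\le\tau\}}\big]=0.\tag{3.6}$$
The convex function $h-\ell$ vanishes at $\tau$ and, by (3.6), at some $z_1<\tau$. It is thus non-positive on $[z_1,\tau]$ and non-negative elsewhere. In particular, $p:=\mathbb Ee^{\ell(Z)}\le\mathbb Ee^{h(Z)}=1$.

On $]-\infty,\tau]$, these signs and the monotonicity of $h$ give
$$h-\ell\ \ge\ e^{-h}(e^h-e^\ell)\ \ge\ e^{-h(z_1)}(e^h-e^\ell).$$
Together with (3.6) and $h\ge\ell$ on $[\tau,\infty[$, this shows that $\mathbb Eh(Z)\ge\mathbb E\ell(Z)$.

We have $\ell(z)=\ln p+\sigma z-\sigma^2/2$ and $\beta'=p\,\Phi(\tau-\sigma)$. Suppose that $\beta'>\beta=\Phi(\tau-d)$. Then $\sigma<d$, so that $G(\sigma)\le G(d)$ by convexity and (3.5). Consequently,
$$-\mathbb E_0\ln L_\pi\le\frac{\sigma^2}2-\ln p=G(\sigma)-\ln\beta'<G(d)-\ln\beta=\frac{d^2}2,$$
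which contradicts the assumption. $\square$

We check the assumption for all priors at once by means of a quadratic form, in the spirit of the detectors of Juditsky and Nemirovski [13].

**Proposition 3.3.** *Assume (3.5). Let $q_j\in[0,1[$ satisfy $\sum_j\psi(q_j)<\infty$ and*
$$\sum_j\big(q_jm_j-\psi(q_j)\big)\ge d^2\qquad\text{for all }m\in\mathcal M(r).$$
*Then $\tilde r_\varepsilon\le r$.*

**Proof.** We may assume that $\Theta_a(r)$ is not empty. Let $\pi$ be a finitely supported prior on it, and put $T=\frac12\sum_{j\le n}\frac{q_j}{1-q_j}X_j^2$. Then
$$\mathbb E_0T+\ln\mathbb E_\theta e^{-T}=-\frac12\sum_{j\le n}\big(q_jm_j-\psi(q_j)\big).\tag{3.7}$$
Jensen's inequality gives $\mathbb E_0\ln L_\pi\le\mathbb E_0T+\ln\mathbb E_\pi e^{-T}$. Letting $n\to\infty$, we see that Proposition 3.2 applies to $\pi$.

The $\alpha$-level tests form a convex weak\*-compact subset of $L^\infty(\mathbb P_0)$. The map $(\Psi,\pi)\mapsto\mathbb E_0[L_\pi(1-\Psi)]$ is affine in each variable and weak\*-continuous in $\Psi$. The minimax theorem [8] therefore gives
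$$\min_\Psi\sup_\pi\mathbb E_\pi(1-\Psi)=\sup_\pi\min_\Psi\mathbb E_\pi(1-\Psi)\le\beta.\qquad\square$$

## 4 Inequalities between the non-asymptotic and asymptotic frameworks

### 4.1 General results

In the next two theorems, $a$, $b$ and $\varepsilon$ are arbitrary.

**Theorem 4.1 (Lower bounds).** *Let $0<r\le1/a_1$, and let $v$ be either $v_\varepsilon(r)$ or $u_\varepsilon(r)$.*

(a) *We have $\boldsymbol\zeta_\varepsilon(r)\ge2\Phi(-v/2)$.*

(b) *We have $\boldsymbol\beta_{\varepsilon,\alpha}(r)\ge\Phi(t_{1-\alpha}-v)$ whenever the right-hand side is at most $1/2$.*

(c) *If $\beta\le1/2$, then $\bar r^\star_\varepsilon\le r_\varepsilon^\circ\le\tilde r_\varepsilon$.*

**Proof.** Let $\pi$ be the sign prior built on a minimizer for $v_\varepsilon(r)$. It is supported by $\Theta_a(r)$. For $z\le v$, put $f=vz-v^2/2\le v^2/2$. By Proposition 3.1, every test satisfies
$$\mathbb E_\pi\Psi-e^f\,\mathbb E_0\Psi\le\mathbb E_0(L_\pi-e^f)_+\le\Phi(v-z)-e^f\Phi(-z).$$
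Hence
$$\boldsymbol\beta_\varepsilon(r,\Psi)\ge\Phi(z-v)+e^f\big(\Phi(-z)-\boldsymbol\alpha_\varepsilon(\Psi)\big).\tag{4.1}$$
The choices $z=v/2$ and $z=t_{1-\alpha}$ give (a) and (b).

For (c), let $r<r_\varepsilon^\circ$, so that $v=v_\varepsilon(r)<d$. If $v\ge t_{1-\alpha}$, then (b) gives $\boldsymbol\beta_{\varepsilon,\alpha}(r)>\beta$. Otherwise, (4.1) with $z=v$ gives $\boldsymbol\beta_{\varepsilon,\alpha}(r)>1/2\ge\beta$. $\square$

The upper bound involves the Legendre transform of $\kappa$,
$$\kappa^*(x)=\sup_{s\ge0}\,(xs-\kappa(s))=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)},\qquad 0\le x\le1.$$

**Definition 4.1.** The constant $C_\star$ is the smallest $C>1$ such that $\psi(x/C^2)\le\kappa^*(x)$ for all $x\in[0,1]$.

Values of $C$ near $1$ are excluded because $\psi$ is unbounded. The value $C^2=5/3$ is admissible. Indeed, in the series of $\psi(3x/5)$, the coefficients of degree at most five sum to less than $1/2$, and the others sum to less than $0.11<1/12+1/30$. Thus
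$$\psi(3x/5)\le\frac{x^2}2+\frac{x^4}{12}+\frac{x^6}{30}\le\kappa^*(x).$$
This proves that $1<C_\star<1.3$. Numerical evaluation gives $C_\star\approx1.264$.

**Theorem 4.2 (Upper bounds).** *Assume that $\alpha\le0.1$ and $\beta\le1/2$ or, more generally, that (3.5) holds.*

(a) *We have $\tilde r_\varepsilon\le C_\star\,r_\varepsilon^\circ$.*

(b) *If $\bar r_\varepsilon^\star<1/a_1$, then, with $\omega_0=\omega_{0,\bar r^\star_\varepsilon}$,*
$$\tilde r_\varepsilon^{\,2}\le\Big(1+\frac43\,\omega_0\,d\Big)(\bar r_\varepsilon^\star)^2.$$

**Proof.** (a) Let $r>r_\varepsilon^\circ$. If $\Theta_a(r)$ is empty, then $\tilde r_\varepsilon\le r$. Otherwise, let $m^\circ$ attain $v_\varepsilon^2(r)\ge d^2$, and put $x_j=\tanh m_j^\circ$. Since $\mathcal M(r)$ is convex, optimality gives
$$\sum_jx_jm_j\ge\sum_jx_jm_j^\circ\qquad\text{for all }m\in\mathcal M(r).$$
Take $q_j=x_j/C_\star^2$. By (2.1) and Definition 4.1, every $m\in\mathcal M(C_\star r)$ satisfies
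$$\sum_j\big(q_jm_j-\psi(q_j)\big)\ge\sum_j\big(x_jm_j^\circ-\kappa^*(x_j)\big)=\sum_j\kappa(m_j^\circ)\ge d^2.$$
Proposition 3.3 gives $\tilde r_\varepsilon\le C_\star r$. Now let $r$ decrease to $r_\varepsilon^\circ$.

(b) Put $r=\bar r^\star_\varepsilon$, so that $u_\varepsilon(r)=d$. We have $\sum_j\omega_{j,r}^2=1/2$, and optimality of $\bar m$ gives $\sum_j\omega_{j,r}m_j\ge d$ on $\mathcal M(r)$. Set
$$c=\frac83\,\omega_0,\qquad\lambda=\frac d{1+cd},\qquad\gamma^2=1+\frac{cd}2,\qquad q_j=2\lambda\omega_{j,r}.$$
Then $4q_j/3\le c\lambda<1$. Comparing power series, we have $\psi(q)\le q^2/(2(1-4q/3))$ for $q<3/4$. By (2.1), every $m\in\mathcal M(\gamma r)$ therefore satisfies
$$\sum_j\big(q_jm_j-\psi(q_j)\big)\ge2\lambda\gamma^2d-\frac{\lambda^2}{1-c\lambda}=d^2.$$
Proposition 3.3 concludes the proof. $\square$

We add three comments on these theorems.

- The second remainder in (2.2) is always non-negative. The first is non-negative whenever the predicted power is at least $1/2$. This remains true when $\omega_{0,r}$ does not tend to zero.
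- The usual second moment argument [2, 16, 17] rules out detection when $v_\varepsilon^2(r)<\ln(1+4(1-\alpha-\beta)^2)$. Its optimal form for arbitrary pairs of measures (see [19]) raises this threshold to $\ln\big((1-\beta)^2/\alpha+\beta^2/(1-\alpha)\big)$. Theorem 4.1 raises it to $d^2$. For $\alpha=\beta=0.05$, the three values are $1.44$, $2.89$ and $10.82$.
- The proof of Theorem 4.1 relies on the invariance of the alternative under sign changes, and not on its shape. It applies equally to other alternatives with this invariance, such as $l^p$-bodies with a ball removed.

### 4.2 Optimality of the constants

**Theorem 4.3.**

(a) *For each $\beta>1/2$, there exist $\alpha<1-\beta$, $a$, $b$ and $\varepsilon$ such that $\tilde r_\varepsilon<\bar r^\star_\varepsilon$. Any $\alpha$ with $t_\beta<t_{1-\alpha}<2t_\beta$ can be used.*

(b) *Over all $a$, $b$, $\varepsilon$, $\alpha\le0.1$ and $\beta\le1/2$,*
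$$\inf\frac{\tilde r_\varepsilon}{r_\varepsilon^\circ}=1,\qquad\sup\frac{\tilde r_\varepsilon}{r_\varepsilon^\circ}=C_\star.$$

(c) *Over the same range, the constant $4/3$ in Theorem 4.2(b) cannot be decreased.*

**Proof.** **Reduction to chi-square tests.** Take $\varepsilon=1$ and $b_j=1$. For $D\in\mathbb N$ and $N\ge1$, let $a_j=1/N$ for $j\le D$ and $a_j=Nj$ for $j>D$. If $r\le N$, then $\Theta_a(r)$ contains the sphere of radius $r$ in $\mathbb R^D$. Moreover, all its points satisfy $\sum_{j\le D}\theta_j^2\ge r^2-N^{-2}$.

Let $\lambda_D=\lambda_D(\alpha,\beta)$ be the non-centrality at which the $\alpha$-level chi-square test with $D$ degrees of freedom has power $1-\beta$. This test is most powerful against the uniform prior on a sphere. Hence $\lambda_D\le\tilde r_\varepsilon^2\le\lambda_D+N^{-2}$ for large $N$. Using also the strict convexity of $x^2$ and of $\kappa$, we get, as $N\to\infty$,
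$$\tilde r_\varepsilon^2\to\lambda_D,\quad(\bar r_\varepsilon^\star)^2\to d\sqrt{2D},\quad(r_\varepsilon^\circ)^2\to D\,\kappa^{-1}(d^2/D),\quad\omega_0\to\frac1{\sqrt{2D}}.\tag{4.2}$$

**Fixed error probabilities.** Put $\sigma=\sqrt{2(D-1)}$. A non-central variable $\chi^2_D(\lambda)$ is the sum of $\chi^2_{D-1}$ and an independent variable $(Z+\sqrt\lambda)^2$. For $\lambda=O(\sigma)$, the latter has mean $1+\lambda$, variance $2+4\lambda$ and third absolute central moment $O(\sigma^{3/2})$.

Apply the one-term Edgeworth expansion [9, Section XVI.4] to $\chi^2_{D-1}$, and average over $Z$ using Taylor's formula. Uniformly in $x$ and in bounded $\lambda/\sigma$, we obtain
$$\mathbb P\big(\chi_D^2(\lambda)\le D+\lambda+\sigma x\big)=\Phi(x)-\frac{\phi(x)}\sigma\Big(\frac23(x^2-1)+\frac{2\lambda x}\sigma\Big)+o(\sigma^{-1}).$$
The $p$-quantile of $\chi_D^2(\lambda)$ is therefore
$$D+\lambda+\sigma t_p+\frac23(t_p^2-1)+\frac{2\lambda t_p}\sigma+o(1).$$
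Equating the $\beta$-quantile at $\lambda_D$ with the $(1-\alpha)$-quantile at $0$ gives
$$\lambda_D=d\sqrt{2D}+\frac23\,d\,(t_{1-\alpha}-2t_\beta)+o(1),\qquad D\to\infty.\tag{4.3}$$

Part (a) follows from (4.2) and (4.3). So does the infimum in (b), in view of Theorem 4.1(c). Moreover, as $N\to\infty$ and then $D\to\infty$,
$$\frac{(\tilde r_\varepsilon/\bar r_\varepsilon^\star)^2-1}{\omega_0\,d}\longrightarrow\frac23\cdot\frac{t_{1-\alpha}-2t_\beta}{t_{1-\alpha}-t_\beta}.$$
This limit tends to $4/3$ as $\beta\to0$, which proves (c).

**Small second kind error probability.** Fix $\alpha\le0.1$ and $1<C<C_\star$. There is an $x\in\,]0,1]$ with $\psi(x/C^2)>\kappa^*(x)$. Put $q=x/C^2$ and $\nu=\psi'(q)$. Since $\psi$ is convex,
$$0<I:=\sup_{0\le q'<1}\big(q'\nu-\psi(q')\big)=q\nu-\psi(q)<\frac{x\nu}{C^2}-\kappa^*(x)\le\kappa(\nu/C^2).$$
Choose $\beta=\beta_D$ so that $\lambda_D=D\nu$. Then $\beta_D$ is the probability that the average of $D$ independent copies of $(Z+\sqrt\nu)^2$ falls below a threshold tending to $1$. By the calculation in (3.7), the Cramér transform of this variable at $1$ equals $I/2$. Cramér's theorem gives $\ln\beta_D=-DI/2+o(D)$.

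It follows that $\beta_D\to0$ and $d^2/D\to I$. For large $D$, we thus have $\kappa^{-1}(d^2/D)<\nu/C^2$. By (4.2), $\tilde r_\varepsilon/r_\varepsilon^\circ>C$ for large $N$. Together with Theorem 4.2(a), this gives the supremum in (b). $\square$

### 4.3 Illustrative examples

Fix $\alpha\le0.1$ and $\beta\le1/2$.

**A mildly ill-posed inverse problem.** Let $a_j=j^s$ and $b_j=j^{-t}$, with $s,t>0$. By [17, Section 4.3.2], the extremal sequence at $\bar r_\varepsilon^\star$ is $\bar m_j\propto j^{2t}(1-(j/R)^{2s})_+$, where $R$ is of order $\varepsilon^{-4/(4s+4t+1)}$. Hence $\omega_0$ is of order $R^{-1/2}$, and
$$0\le\frac{\tilde r_\varepsilon}{\bar r_\varepsilon^\star}-1=O\big(\varepsilon^{2/(4s+4t+1)}\big).$$

**A severely ill-posed inverse problem.** For $a_j=e^{sj}$ and $b_j=e^{-tj}$, the weight $\omega_0$ does not tend to zero [11], and (2.2) is not available. The chain (1.2) still determines $\tilde r_\varepsilon$ within the factor $C_\star$, at every noise level.

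**Chi-square tests.** The table gives rounded values of the limiting radii in (4.2) for $\alpha=\beta=0.05$. The usual lower bound is $\big(2D\ln(1+4(1-\alpha-\beta)^2)\big)^{1/4}$.

| $D$ | usual lower bound | $\bar r_\varepsilon^\star$ | $r_\varepsilon^\circ$ | $\tilde r_\varepsilon$ | $C_\star r_\varepsilon^\circ$ |
|---|---|---|---|---|---|
| 1 | 1.30 | 2.16 | 3.39 | 3.60 | 4.29 |
| 2 | 1.55 | 2.57 | 3.49 | 3.93 | 4.42 |
| 10 | 2.32 | 3.84 | 4.18 | 4.94 | 5.28 |

## 5 Conclusions

The Gaussian expressions of the asymptotic theory are lower bounds at every noise level. This holds without restriction for the total error, and for powers of at least $1/2$ under the Neyman–Pearson criterion. With $\ln\cosh$ kept in the extremal problem, one convex program determines the minimax separation radius up to the optimal factor $C_\star$.

Two points are not settled here. First, Theorems 4.1 and 4.3 do not cover the pairs with $\beta>1/2$ and $t_{1-\alpha}\ge2t_\beta$. The expansion (4.3) suggests that $\bar r_\varepsilon^\star\le\tilde r_\varepsilon$ holds for these too. Second, the tests in Theorem 4.2 come from the minimax theorem. It would be useful to know whether explicit weighted chi-square tests attain the same bounds.

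## References

[1] P. Abdalla, G. Paouris and R. Vershynin. On the geometry of Gaussian mean shift detection. arXiv:2611.14264, 2026.

[2] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8:577–606, 2002.

[3] M. E. Bock, P. Diaconis, F. W. Huffer and M. D. Perlman. Inequalities for linear combinations of gamma random variables. *Canad. J. Statist.*, 15:387–395, 1987.

[4] W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351, 2023.

[5] D. L. Donoho, R. C. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 18:1416–1437, 1990.

[6] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53:281–301, 1983.

[7] M. S. Ermakov. Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.*, 35:667–679, 1990.

[8] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA*, 39:42–47, 1953.

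[9] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[10] Yu. I. Ingster. Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.*, 2:85–114, 171–189, 249–268, 1993.

[11] Yu. I. Ingster, T. Sapatinas and I. A. Suslina. Minimax signal detection in ill-posed inverse problems. *Ann. Statist.*, 40:1524–1549, 2012.

[12] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[13] A. Juditsky and A. Nemirovski. *Statistical Inference via Convex Optimization*. Princeton University Press, 2020.

[14] I. Kim. High-confidence minimax testing with prescribed errors. arXiv:2606.31593, 2026.

[15] S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9*, 271–272. Birkhäuser, 1994.

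[16] B. Laurent, J.-M. Loubes and C. Marteau. Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.*, 6:91–122, 2012.

[17] C. Marteau and T. Sapatinas. A unified treatment for non-asymptotic and asymptotic approaches to minimax signal detection. arXiv:1406.5387, 2014.

[18] G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. *Ann. Probab.*, 46:1441–1454, 2018.

[19] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.*, 46:2416–2451, 2018.

[20] G. J. Székely and N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields*, 126:184–202, 2003.

[21] Y. Wei and M. J. Wainwright. The local geometry of testing in ellipses: Tight control via localized Kolmogorov widths. arXiv:1712.00711, 2017.
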